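# Smoothed Learning of Juntas under Every Distribution in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-junta is a function of $n$ variables that depends on only $k$ of them. All known worst-case learning algorithms take time $n^{\Omega(k)}$. A small random perturbation of the input distribution is known to remove this barrier when the variables are independent, or when they follow a sparse graphical model whose graph is available. We show that no assumption on the distribution is needed. Take any distribution on the hypercube and tilt it by a random external field. For every fixed $k$, accuracy and $\eta>0$, $k$-juntas can then be learned from $O(\log^2 n)$ random examples in time $n^{1+\eta}$. Labels may be noisy, the support may be arbitrary, and the distribution is never estimated. The constants in this result come from a compactness argument. When each relevant variable remains random given the others, we obtain explicit bounds: one ridge regression returns a list that contains every relevant variable and whose length does not depend on $n$.

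## 1 Introduction

Learning in the presence of many irrelevant features is a basic task, and the junta problem of Blum & Langley (1997) is its standard formalization. A label depends on $k$ unknown coordinates among $n$, and the learner sees random examples. For fixed $k$, $O(\log n)$ examples suffice, but exhaustive search takes time about $n^k$. Under the uniform distribution, Mossel et al. (2004) and Valiant (2015) reduced the exponent to roughly $0.7k$ and $0.6k$. Statistical query algorithms need time $n^{\Omega(k)}$ (Blum et al., 1994), and Vardi (2026) gives cryptographic evidence of hardness.

Smoothed analysis asks whether the hard instances survive a small random perturbation of the input distribution. For product distributions they do not. Kalai & Teng (2008) and Kalai et al. (2009) showed that, once the means are perturbed, juntas, decision trees and DNF formulas become efficiently learnable. Brutzkus et al. (2020) and Cornacchia et al. (2025) obtained related guarantees for ID3 and for gradient methods. Kalai et al. (2009) asked whether the phenomenon extends beyond product distributions.

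The closest earlier answer is due to Chandrasekaran & Klivans (2025). They perturb the external field of a Markov random field of bounded width and logarithmic degree, and learn $O(\log n)$-juntas in polynomial time. Their algorithm conditions on the neighbors of each variable. It therefore needs the dependency graph, which they recover in time $n^{O(t)}$ for interactions of order $t$. Without smoothing, Chandrasekaran et al. (2026) and Feng et al. (2026) learn constant-depth circuits in quasipolynomial time under graphical models that admit suitable samplers.

These results leave open whether smoothing alone breaks the $n^{\Omega(k)}$ barrier, or whether a tractable dependence structure is also required. Two difficulties arise in general. Every irrelevant variable may be correlated with the label, with no graph to explain the correlation away. Moreover, features selected from the data depend on the perturbation, so its randomness cannot simply be used again at the next step.

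**Our contributions.** We prove that smoothing alone suffices. For fixed $k$ and fixed accuracy, juntas are learnable in time $n^{1+\eta}$ under every smoothed distribution (Theorem 3.1). To our knowledge, no exponent independent of $k$ was known in this generality. Under a non-degeneracy condition that concerns only the relevant variables, we also give an explicit screening guarantee for ridge regression (Theorem 3.5). Both results come from studying the ridge predictor as a function of the field. Its derivative provides a direction of improvement, and its analyticity limits how much feature selection can depend on the field.

## 2 Background

**Notations.** Let $P_0$ be any law of a pair $(X,Y)\in\{-1,1\}^n\times[-1,1]$. A *monomial* is a product $\prod_{j\in S}x_j$, indexed by its set $S$. The empty product is $1$. For a coefficient vector $\alpha$ we write $u_\alpha=\sum_\phi\alpha_\phi\phi$. We write $t_+=\max(t,0)$, and logarithms are natural.

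**Random external field.** For $h\in\mathbb R^n$, define
$$
dP_h(x,y)\ \propto\ e^{h\cdot x}\,dP_0(x,y).
$$
The conditional law of $Y$ given $X$ does not depend on $h$. Fix $\sigma\in(0,1]$. An adversary chooses $P_0$, and then $h$ is drawn once, uniformly from $[-\sigma,\sigma]^n$. The learner receives independent examples from $P_h$ and knows neither $P_0$ nor $h$. We write $\mathbb E_h$ and $\|\cdot\|_h$ for the expectation and the $L^2$ norm under $P_h$.

**Risk.** For a predictor $g$ and a set $J\subseteq[n]$, put
$$
L_h(g)=\mathbb E_h(Y-g(X))^2,\qquad \mathrm{opt}_J(h)=\min_f\ \mathbb E_h(Y-f(X_J))^2 .
$$

## 3 Main Theoretical Contribution

### 3.1 Prediction under Arbitrary Distributions

> **Theorem 3.1.** Let $k\ge1$ and $\sigma,\varepsilon,\eta\in(0,1]$. There is $n_0=n_0(k,\sigma,\varepsilon,\eta)$ such that the following holds for every $n\ge n_0$, every $P_0$, and every $J\subseteq[n]$ of size $k$. The algorithm of Section 4 uses $2\lceil\log^2n\rceil$ examples from $P_h$, runs in time $n^{1+\eta}$, and returns a predictor $\hat g$ with
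> $$\mathbb E\big[L_h(\hat g)-\mathrm{opt}_J(h)\big]\le\varepsilon .$$
> The expectation is over the field, the examples and the coins of the algorithm.

The algorithm does not know $J$, and the theorem assumes nothing about the labels. When they come from a junta, it gives the usual learning guarantee.

**Corollary 3.2.** *Suppose that $Y\in\{-1,1\}$ and that $\mathbb E[Y\mid X]$ is a $k$-junta. For fixed $k,\sigma,\varepsilon,\delta,\eta$, a classifier whose error exceeds the Bayes error by at most $\varepsilon$ can be learned with probability $1-\delta$, from $O(\log^2n)$ examples and in time $O(n^{1+\eta})$. The implied constants do not depend on $P_0$.*

This includes noiseless juntas and sparse parities with noise. It also includes categorical features with at most $q$ values and arbitrary support. After one-hot encoding, a function of $k$ features is a $kq$-junta, and the constraints among the indicators are allowed.

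**Remark 3.3.** Only the coordinates $h_J$ need to be random. The others may be fixed arbitrarily. In Corollary 3.2 and Theorem 3.5, the coordinates may have any independent densities bounded by $\rho/(2\sigma)$ on $[-\sigma,\sigma]$, which multiplies the failure probability by at most $\rho^k$. This covers the perturbation of Chandrasekaran & Klivans (2025).

### 3.2 From Prediction to Variable Selection

In general $J$ cannot be identified, since a relevant variable may have exact copies. The following condition excludes this.

**Definition 3.4.** Let $\gamma\in(0,1/2]$. The law $P_0$ is *$\gamma$-regular on $J$* if $\mathbb E[Y\mid X]=f(X_J)$ and, for each $i\in J$:

1. $P_0(X_i=b\mid X_{-i})\ge\gamma$ almost surely, for $b=\pm1$;
2. at some point, flipping coordinate $i$ changes $f$ by at least $2\gamma$.

The irrelevant variables may still satisfy arbitrary constraints among themselves. Consider the ridge coefficients
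$$
\beta(h)=\big(\mathrm{Cov}_h(X)+I\big)^{-1}\mathrm{Cov}_h(X,Y).
$$

> **Theorem 3.5.** There is an absolute constant $C$ with the following property. Let $P_0$ be $\gamma$-regular on a set $J$ of size $k$, let $\delta\in(0,1)$, and put
> $$\tau=\exp\Big(-\big(k\gamma^{-1}\log(e/\sigma)\log(e/\delta)\big)^{Ck}\Big).$$
> With probability at least $1-\delta/2$, every $i\in J$ satisfies $|\beta_i(h)|\ge\tau$. In time $\mathrm{poly}(n,1/\tau)$, one can compute a list of at most $4/\tau^2$ variables that contains $J$ with probability at least $1-\delta$.

Exhaustive search within the list then learns $f$ in time $\mathrm{poly}(n,1/\varepsilon,\tau^{-k})$. For fixed $\gamma,\sigma,\delta$, this is polynomial for $k$ up to a small constant times $\log\log n/\log\log\log n$.

In statistical terms, Theorem 3.5 is a sure screening property (Fan & Lv, 2008). Wang & Leng (2016) prove such a property for ridge-type estimators in linear models, under conditions on the design. Here $f$ may be a parity and the covariance matrix may be singular.

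### 3.3 Ridge Formulation

Condition on the field outside $J$ and absorb it into $P_0$. From now on $h$ ranges over $H=[-\sigma,\sigma]^J$, and $\mathrm{Av}$ denotes the uniform average over $H$. Put
$$
w_h(x)=e^{h\cdot x_J},\qquad Z_h=\mathbb E_0w_h,\qquad K=e^{k\sigma}.
$$
On $H$, both $w_h$ and $Z_h$ lie in $[1/K,K]$. The next objects are used only in the analysis.

**Definition 3.6.** A *weighting* is a nonnegative function $\mu$ on monomials, independent of $h$, with $\mu(1)\ge1$. Its mass is $|\mu|=\sum_\phi\mu(\phi)$. For coefficient vectors supported where $\mu>0$, put $\mathrm{pen}(\alpha,\beta)=\sum_\phi\alpha_\phi\beta_\phi/\mu(\phi)$, and define
$$
\Phi_\mu(h)=\min_\alpha\Big\{L_h(u_\alpha)+Z_h^{-1}\mathrm{pen}(\alpha,\alpha)\Big\}\in[0,1].
$$
The minimizer is $\alpha_h$, and the *ridge predictor* is $g_h=u_{\alpha_h}$. The *excess* of $\mu$ and the *score* of a monomial $\psi$ are
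$$
e(\mu)=\mathrm{Av}\big[\Phi_\mu(h)-\mathrm{opt}_J(h)\big],\qquad S_\psi(h)=\mathbb E_h[(Y-g_h)\psi].
$$
We write $\|S_\psi\|=\sup_H|S_\psi|$.

Let $\kappa>0$ be the least eigenvalue of the Gram matrix of $e^{-t},1,e^t$ for $t$ uniform on $[-\sigma,\sigma]$. Set
$$
c=\frac{(\kappa/3)^k}{64\,kK^{10}} .
$$

**Proposition 3.7.** *For every weighting $\mu$ there is $i\in J$ such that $g_h^+=g_h+x_i\,\partial g_h/\partial h_i$ satisfies*
$$
\mathrm{Av}\big[L_h(g_h^+)-\mathrm{opt}_J(h)\big]\le e(\mu)-c\,e(\mu)_+^2 .
$$
*The coefficient vectors of $g_h$ and $\partial g_h/\partial h_i$ have $\ell_1$ norm at most $\sqrt{K|\mu|}$.*

Thus a family of features with positive excess improves when it is multiplied by one more variable, provided the family does not depend on $h$. The next statement will let us treat a selected family as if it did not.

**Proposition 3.8.** *For all $a,p\in(0,1)$ there is $t=t(a,p,k,\sigma)>0$ such that, for every $P_0$, $\mu$ and $\psi$,*
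$$
\|S_\psi\|\ge a\quad\Longrightarrow\quad\Pr_h\big[|S_\psi(h)|<t\big]\le p .
$$

## 4 Computing the Predictor

Half of the examples are used for training, with empirical mean $\hat{\mathbb E}$. The other half are used for validation.

**Sparse fitting.** We use a variant of the stagewise Lasso (Zhao & Yu, 2007). Given a set $\mathcal D$ of monomials and $\lambda>0$, the routine $\mathrm{Fit}(\mathcal D,\lambda)$ starts from $\alpha=0$. It changes one coefficient by $\pm\lambda$ as long as some such change lowers
$$
\hat{\mathbb E}(Y-u_\alpha)^2+2\lambda\|\alpha\|_1
$$
by more than $\lambda^2$. It then returns $u_\alpha$.

**Growing the pool.** The algorithm makes $D$ passes of $R$ rounds each. As in Friedman (1991), a pass multiplies the current pool of monomials by new variables. These are found by sampling and retaining violators, in the manner of Clarkson (1995). Set
$$
D=\lceil 2/(c\varepsilon)\rceil,\qquad R=\lceil 6\cdot2^D/\eta\rceil,\qquad M=n^{1/R},\qquad N_d=M^{3(2^d-1)} .
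$$
For $d\le D$ and $r\le R$, draw $B_{d,r}\subseteq[n]$ by including each index independently with probability
$$
\rho_{d,r}=\min\{1,\ M^{r+1}N_{d-1}/n\}.
$$
In particular $B_{d,R}=[n]$. A *tuning* consists of numbers $\theta_{d,r}\ge2\lambda_{d,r}$ for each round and a final number $\lambda_{\rm fin}$, all reciprocals of positive integers.

> **Algorithm 1** (for one tuning)
>
> 1. Set $\mathcal P_0=\{1\}$.
> 2. For $d=1,\dots,D$:
>    - Set $V_0=[n]$.
>    - For $r=1,\dots,R$:
>      - $\mathcal D_r=\mathcal P_{d-1}\cup\{x_j\phi:\ j\in V_{r-1}\cap B_{d,r},\ \phi\in\mathcal P_{d-1}\}$;
>      - $\hat g=\mathrm{Fit}(\mathcal D_r,\lambda_{d,r})$;
>      - $V_r=\{j\in V_{r-1}:\ |\hat{\mathbb E}[(Y-\hat g)x_j\phi]|>\theta_{d,r}\text{ for some }\phi\in\mathcal P_{d-1}\}$.
>    - Set $\mathcal P_d=\mathcal D_1\cup\dots\cup\mathcal D_R$.
> 3. Return $\mathrm{Fit}(\mathcal P_D,\lambda_{\rm fin})$, clipped to $[-1,1]$.

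The learner runs Algorithm 1 for every tuning whose entries are at least $1/\log n$. It returns the predictor with the smallest validation risk. If it exceeds the time budget $n^{1+\eta}$, it stops and returns $0$.

**Why sample.** Adding the variable with the largest score would make the pool depend strongly on $h$. Algorithm 1 uses only whether a score is non-negligible. By Proposition 3.8, the answer is the same for most fields. All other choices are made by the sets $B_{d,r}$, which are independent of $h$.

**Computational complexity.** With high probability, $|V_r|\le n/M^r$ in every round and the pool never exceeds $n^{\eta/2}$ monomials. There are $(\log n)^{O(1)}$ tunings, so the total time is $n^{1+\eta/2}(\log n)^{O(1)}$ (Lemma A.3).

## 5 Analytical Cases

**Independent inputs.** Let $X$ be uniform under $P_0$, let $Y=\prod_{j\in J}X_j$, and put $m_j=\tanh h_j$. Then $\beta_i(h)=0$ outside $J$, while for $i\in J$,
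$$
\beta_i(h)=\frac{1-m_i^2}{2-m_i^2}\prod_{j\in J\setminus\{i\}}m_j .
$$
For $k\ge2$ this vanishes at $h=0$. Up to a factor, it is the signal used in the product setting.

**No sparse graph.** Let $P_0(x)\propto\exp(\prod_{j\in S}x_j)$ for an unknown set $S$ of size $n/2$. The dependency graph contains a clique of size $n/2$, so conditioning on neighborhoods is infeasible. Theorem 3.5 nevertheless applies to every noiseless Boolean junta, with $\gamma=1/(1+e^2)$.

**Selection can cancel the field.** Let $X_1,X_2$ be uniform and $Y=X_1X_2$, and let the field act on these two variables only. For each point $a$ of a fine grid in $[-\sigma,\sigma]^2$, add a variable $U_a$ with
$$
P_0(U_a=1\mid X_1,X_2)=e^{-a_1X_1-a_2X_2-2\sigma}.
$$
Given $U_a=1$, the pair $(X_1,X_2)$ has field $h-a$. For fixed $a$, this field is still random. If $a\approx h$ is selected from the data, the parity is again almost uncorrelated with both of its variables. The proof of Theorem 3.1 must control this effect.

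## 6 Discussion

**Conclusion.** For juntas of fixed size, the exponent $\Omega(k)$ does not survive a random external field, whatever the underlying distribution. Independence, sparse graphical structure, rapid mixing and full support are all unnecessary.

**Limitations & Future Work.** The proof of Theorem 3.1 gives no explicit value of $n_0$, and it treats the accuracy as a fixed parameter. The bound in Theorem 3.5 is explicit but doubly exponential in $k\log k$. Neither result reaches $k=\Theta(\log n)$, and for the models they cover, the earlier algorithms depend much better on $k$. The comparison set $J$ is fixed before the field is drawn. It would be useful to determine the optimal dependence on $k$ and $\varepsilon$, and to treat continuous inputs.

# Appendix

## A Proofs

### A.1 Proof of Proposition 3.7

The ridge predictor is characterized by the normal equations
$$
\mathbb E_0[w_h(Y-g_h)u_\beta]=\mathrm{pen}(\alpha_h,\beta)\qquad\text{for all }\beta. \tag{1}
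$$
Define $|\beta|_h^2=\|u_\beta\|_h^2+Z_h^{-1}\mathrm{pen}(\beta,\beta)$. For $h\in H$ we have $|\beta|_0\le K|\beta|_h$. Cauchy–Schwarz gives, for any set $A$ of monomials,
$$
\sum_{\phi\in A}|\beta_\phi|\le\sqrt{K\mu(A)}\;|\beta|_h. \tag{2}
$$
Taking $\beta=\alpha_h$ in (1) shows that $|\alpha_h|_h^2=\mathbb E_h[Yg_h]$, so $|\alpha_h|_h\le1$.

*The derivative gives a gain.* Write $\partial_i=\partial/\partial h_i$. Differentiate (1) with $\beta$ fixed, then take $\beta=\partial_i\alpha_h$ and divide by $Z_h$:
$$
\mathbb E_h[(Y-g_h)\,X_i\,\partial_ig_h]=|\partial_i\alpha_h|_h^2 .
$$
Since $L_h(g_h)\le1$, this implies $|\partial_i\alpha_h|_h\le1$. Both $\ell_1$ bounds now follow from (2). Expanding the square also gives
$$
L_h(g_h+x_i\partial_ig_h)\le L_h(g_h)-|\partial_i\alpha_h|_h^2\le\Phi_\mu(h)-|\partial_i\alpha_h|_h^2 .
$$
It therefore suffices to prove that $\Gamma:=\max_{i\in J}\mathrm{Av}\,|\partial_i\alpha_h|_h^2$ is at least $c\,e(\mu)_+^2$.

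*A predictor that barely moves is already good.* Let $\alpha^\circ=\mathrm{Av}\,\alpha_h$ and $g^\circ=u_{\alpha^\circ}$, so that $|\alpha^\circ|_0\le K$. The Poincaré constant of $H$ is $(2\sigma/\pi)^2\le1$. Hence
$$
\mathrm{Av}\,|\alpha_h-\alpha^\circ|_0^2\le kK^2\Gamma .
$$
Fix $\beta$ with $|\beta|_0\le2K$, and consider
$$
T(h)=\mathbb E_0[w_h(Y-g^\circ)u_\beta]-\mathrm{pen}(\alpha^\circ,\beta)=\sum_{z\in\{-1,1\}^J}a_z(\beta)e^{h\cdot z}-a_0(\beta),
$$
where $a_z(\beta)=\mathbb E_0[\mathbf 1\{X_J=z\}(Y-g^\circ)u_\beta]$ and $a_0(\beta)=\mathrm{pen}(\alpha^\circ,\beta)$. Subtracting (1) gives $|T(h)|\le K|\alpha_h-\alpha^\circ|_0|\beta|_0$. Therefore $\mathrm{Av}\,T^2\le4kK^6\Gamma$.

The Gram matrix of the functions $e^{h\cdot z}$, $z\in\{-1,0,1\}^J$, is a tensor power with least eigenvalue $\kappa^k$. It follows that
$$
|a_0(\beta)|+\sum_z|a_z(\beta)|\le\Delta:=2K^3\sqrt{k\Gamma(3/\kappa)^k}.
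$$
This applies to $\beta=\alpha^\circ$. It also applies to the coefficient vector $\beta^1$ of the constant function $1$, because $|\beta^1|_0^2=1+1/\mu(1)\le2$.

Let $f(X_J)=\mathbb E_0[Y\mid X_J]$. This function attains $\mathrm{opt}_J(h)$ for every $h$, and $|f|\le1$. Using $\alpha^\circ$ in the definition of $\Phi_\mu$, and then convexity of the square,
$$
\begin{aligned}
Z_h\big(\Phi_\mu(h)-\mathrm{opt}_J(h)\big)&\le2\,\mathbb E_0[w_h(Y-g^\circ)(f-g^\circ)]+\mathrm{pen}(\alpha^\circ,\alpha^\circ)\\
&=2\sum_ze^{h\cdot z}\big(f(z)a_z(\beta^1)-a_z(\alpha^\circ)\big)+a_0(\alpha^\circ)\ \le\ 4K\Delta .
\end{aligned}
$$
Thus $e(\mu)\le4K^2\Delta=\sqrt{\Gamma/c}$. ∎

### A.2 Proof of Proposition 3.8

We use a Cartan-type estimate. Bounds of this kind are classical (see Nazarov et al., 2003), and we prove the version we need.

**Lemma A.1.** *Let $F:\mathbb R^k\to[-1,1]$ be continuous. Suppose that in each variable, the others being fixed and real, $F$ extends holomorphically to the strip $|\mathrm{Im}\,t|<1/2$ with modulus at most $1$. If $\|h^*\|_\infty\le T$ and $p\in(0,1)$, then for $h$ uniform in $[-\sigma,\sigma]^k$,*
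$$
\Pr\big[|F(h)|<|F(h^*)|^{\Lambda}\big]\le p,\qquad\Lambda=\big(C_0e^{\pi T}\log(e/\sigma)\log(e/p)\big)^k,
$$
*where $C_0$ is an absolute constant.*

*Proof.* Put $u=-\log|F|$ and assume that $u(h^*)<\infty$. First let $k=1$ and $I=[-\sigma,\sigma]$.

The map $t\mapsto\tanh(\pi t/2)$ identifies the strip with the unit disc. The induced hyperbolic distance satisfies $d(t,t')=\pi|t-t'|$ on the real line. A nonzero holomorphic function bounded by $1$ on the disc is a Blaschke product times a zero-free function bounded by $1$ (Garnett, 1981, Chapter II). Hence
$$
u=u_0+\sum_aG(d(\cdot,a)),\qquad G(s)=\log\coth(s/2),
$$
where $u_0\ge0$ is harmonic and $a$ ranges over the zeros of $F$. We have $2e^{-s}\le G(s)\le\log(1+2/s)$, and $G(s)\le3e^{-s}$ for $s\ge1$.

Every point of $I$ is within distance $A=\pi(T+1)$ of $h^*$. We compare each summand on $I$ with its value at $h^*$. Let $q$ be a positive integer, and let $\|\cdot\|_q$ refer to the uniform probability on $I$.

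- Harnack's inequality gives $u_0\le e^Au_0(h^*)$ on $I$.
- If $d(h^*,a)\ge A+1$, then $G(d(t,a))\le\frac32e^AG(d(h^*,a))$ on $I$.
- Otherwise $G(d(h^*,a))\ge2e^{-A-1}$. Let $t_0$ be a point of $I$ closest to $a$. The triangle inequality gives $d(t,a)\ge d(t,t_0)/2\ge|t-t_0|$. Therefore
$$\|G(d(\cdot,a))\|_q\le\big\|\log(4/|t-t_0|)\big\|_q\le\log(2/\sigma)+2q.$$

By Minkowski's inequality, $\|u\|_q\le C_1qe^{\pi T}\log(e/\sigma)\,u(h^*)$ with $C_1$ absolute. For general $k$, apply this bound to one coordinate at a time. This raises the factor to the power $k$. Finally, take $q=\lceil\log(e/p)\rceil$ and use $\Pr[u>e\|u\|_q]\le e^{-q}$. ∎

To prove Proposition 3.8, let one coordinate of $h$ range over the strip, keep the others real, and put $h'=\mathrm{Re}\,h$. Then $|w_h|=w_{h'}$ and $\mathrm{Re}\,w_h\ge w_{h'}/2$. In particular $|Z_h|\ge Z_{h'}/2$.

The matrix of the linear system (1) has positive definite Hermitian part. It is therefore invertible, and $\alpha_h$ is holomorphic. Taking $\beta=\overline{\alpha_h}$ and real parts in (1) gives
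$$
\tfrac12\mathbb E_{h'}|g_h|^2\le\mathbb E_{h'}|g_h|,
$$
so $\|g_h\|_{h'}\le2$. Consequently $S_\psi(h)=\mathbb E_0[w_h(Y-g_h)\psi]/Z_h$ is holomorphic and bounded by $6$. Apply Lemma A.1 to $S_\psi/6$, with $T=1$ and with $h^*$ a maximizer of $|S_\psi|$ on $H$. ∎

### A.3 Proof of Theorem 3.1

The proof has five lemmas. The first two concern the fitting routine and the running time. The next two show that the sets computed by the algorithm behave like sets independent of $h$. The last shows that each pass makes progress. Throughout, $k,\sigma,\varepsilon,\eta$ are fixed, and $\mathcal M$ is the set of monomials of degree at most $D$.

**Lemma A.2.** *The routine $\mathrm{Fit}(\mathcal D,\lambda)$ makes at most $\lambda^{-2}$ updates. Its output $\hat g=u_\alpha$ satisfies $\|\alpha\|_1\le1/\lambda$, and $|\hat{\mathbb E}[(Y-\hat g)\phi]|\le2\lambda$ for all $\phi\in\mathcal D$. For every $\beta$ supported on $\mathcal D$,*
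$$
\hat{\mathbb E}(Y-\hat g)^2\le\hat{\mathbb E}(Y-u_\beta)^2+4\lambda\|\beta\|_1. \tag{3}
$$

*Proof.* The objective is nonnegative and starts at most at $1$. This bounds the number of updates and $\|\alpha\|_1$. Put $b_\phi=\hat{\mathbb E}[(Y-\hat g)\phi]$. At termination, for $s=\pm1$,
$$
-2s\lambda b_\phi+\lambda^2+2\lambda\big(|\alpha_\phi+s\lambda|-|\alpha_\phi|\big)\ge-\lambda^2 .
$$
Hence $|b_\phi|\le2\lambda$. If $\alpha_\phi\ne0$, then $|\alpha_\phi|\ge\lambda$, and the choice $s=-\mathrm{sign}\,\alpha_\phi$ gives $\alpha_\phi b_\phi\ge0$. Now (3) follows from
$$
\hat{\mathbb E}(Y-u_\beta)^2\ge\hat{\mathbb E}(Y-\hat g)^2-2\sum_\phi(\beta_\phi-\alpha_\phi)b_\phi .\qquad∎
$$

**Lemma A.3.** *Uniformly over training samples, the time budget is exceeded with probability $o(1)$.*

*Proof.* Fix the sample and a tuning with entries at least $1/\log n$. We show by induction that $|\mathcal P_{d-1}|\le N_{d-1}$ and $|V_r|\le n/M^r$.

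Condition on the history before round $(d,r)$. Whatever $B_{d,r}$ is, the output of Fit is a sum of at most $\log^2n$ terms $\pm\lambda_{d,r}\psi$ with $\psi\in\mathcal M$. It thus belongs to a fixed family of $\exp(O(\log^3n))$ functions. For $g$ in this family and $\phi\in\mathcal P_{d-1}$, let
$$
W_{g,\phi}=\{j\in V_{r-1}:\ |\hat{\mathbb E}[(Y-g)x_j\phi]|>\theta_{d,r}\}.
$$
By a union bound, with probability $1-e^{-\Omega(\log^4n)}$ the set $B_{d,r}$ meets every $W_{g,\phi}$ of size at least $\log^4n/\rho_{d,r}$. By Lemma A.2 and $\theta_{d,r}\ge2\lambda_{d,r}$, it does not meet $W_{\hat g,\phi}$. So either $\rho_{d,r}=1$ and $V_r$ is empty, or, for large $n$,
$$
|V_r|\le N_{d-1}\log^4n/\rho_{d,r}\le n/M^r .
$$
By Chernoff's bound, $|V_{r-1}\cap B_{d,r}|\le2M^2N_{d-1}$ with probability at least $1-e^{-M^2/3}$. Thus, for large $n$,
$$
|\mathcal P_d|\le N_{d-1}(1+2RM^2N_{d-1})\le M^3N_{d-1}^2=N_d .
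$$
A union bound covers all rounds and all $(\log n)^{O(1)}$ tunings. Each round costs $nN_D(\log n)^{O(1)}$, and $N_D\le n^{\eta/2}$. ∎

**Reduction to sequences.** We now ignore the time budget. An *instance* consists of a law $P_0$, a set $J$ of size $k$, and fixed sets $B_{d,r}$ with $B_{d,R}=[n]$. The remaining randomness is $h\in H$ and the training sample. We will prove the following.

> **Claim.** Every sequence of instances with $n\to\infty$ has a subsequence and a tuning, independent of $n$, for which the output of Algorithm 1 satisfies
> $$\limsup_n\ \mathbb E\big[L_h(\hat g)-\mathrm{opt}_J(h)\big]\le2\varepsilon/3 .$$

The claim implies that, for all large $n$ and all instances, the best of the predictors tried by the learner has expected excess risk at most $3\varepsilon/4$. Otherwise a sequence of counterexamples would contradict the claim, since any fixed tuning is tried for large $n$. Now average over the sets $B_{d,r}$ and over the field outside $J$. Validation among $(\log n)^{O(1)}$ bounded predictors adds $o(1)$ by Hoeffding's inequality. The time budget adds $o(1)$ by Lemma A.3. This gives the theorem.

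Fix a sequence of instances. We pass to subsequences freely. Let $\mathcal G$ be the event that all the empirical moments $\hat{\mathbb E}[\phi\psi]$ and $\hat{\mathbb E}[Y\phi]$, for $\phi,\psi\in\mathcal M$, are within $(\log n)^{-1/4}$ of their values under $P_h$. Hoeffding's inequality and a union bound give $\Pr[\mathcal G]\to1$.

**Envelopes.** Let $\pi_1,\pi_2,\dots$ be tunings of the rounds executed so far, all independent of $n$. Let $A$ be a set computed by the algorithm, and let $A^{(m)}$ be its value under $\pi_m$. An *envelope* of $A$ is a family of nonrandom sets $A[1]\subseteq A[2]\subseteq\cdots$, depending on $n$, with two properties.

- **(E1)** For every $\ell$,
$$\lim_m\limsup_n\max_{a\in A[\ell]}\Pr[a\notin A^{(m)}]=0,$$
where an empty maximum is $0$.
- **(E2)** There are integers $\ell_m$, independent of $n$, such that
$$\lim_m\limsup_n\Pr\big[A^{(m)}\not\subseteq A[\ell_m]\big]=0.$$

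A nonrandom set is its own envelope. By union bounds, finite unions, intersections and Cartesian products of sets with envelopes have envelopes, as do their images under nonrandom maps. The new envelope is obtained by applying the same operation at each level $\ell$. Envelopes remain valid when $\pi_m$ is replaced by $\pi_{m(s)}$ with $m(s)\to\infty$.

**Reference predictors.** The next construction is a limiting form of the energy increment argument (Tao, 2007). Suppose that $\mathcal D\subseteq\mathcal M$ has an envelope with $1\in\mathcal D[1]$. Define
$$
v_{\ell,n}=\inf\{e(\mu):\ \mu\text{ a weighting supported on }\mathcal D[\ell],\ |\mu|\le\ell\}\in[-1,1].
$$
Let $\mu_\ell$ attain this infimum within $1/n$. The numbers $v_{\ell,n}$ are nonincreasing in $\ell$. By a diagonal argument we may assume that $v_{\ell,n}\to v_\ell$ for every $\ell$. The *value* of $\mathcal D$ is $v(\mathcal D)=\lim_\ell v_\ell$.

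Choose $\ell(n)\to\infty$ so slowly that both $v_{\ell(n),n}$ and $v_{\ell(n)+1,n}$ tend to $v(\mathcal D)$. Put $\mu_*=\mu_{\ell(n)}$, so that $e(\mu_*)\to v(\mathcal D)$. Let $g_h^*$ and $S_\psi$ be the ridge predictor and the scores of $\mu_*$. Expanding the square and using (1) gives, for every coefficient vector $\beta$,
$$
L_h(u_\beta)\ge\Phi_{\mu_*}(h)+\|u_\beta-g_h^*\|_h^2-2\sum_\phi\beta_\phi S_\phi(h). \tag{4}
$$

**Lemma A.4.** *In this setting:*

1. *For every fixed $\ell$, $\max_{\phi\in\mathcal D[\ell]}\|S_\phi\|\to0$ as $n\to\infty$.*
2. *With $\hat g=\mathrm{Fit}(\mathcal D^{(m)},\lambda)$,*
$$
\lim_{\lambda\to0}\ \limsup_m\ \limsup_n\ \mathbb E\min\{1,\|\hat g-g_h^*\|_h^2\}=0 .
$$

*Proof.* For part 1, let $\phi\in\mathcal D[\ell]$. Let $\mu'$ be $\mu_*$ with one unit of mass added at $\phi$. Adding $s$ to the coefficient of $\phi$ and passing from $\mu_*$ to $\mu'$ increases $\mathrm{pen}$ by at most $s^2$, because $(a+s)^2/(b+1)\le a^2/b+s^2$ (with $0/0=0$). Optimizing over $s$ gives
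$$
\Phi_{\mu'}(h)\le\Phi_{\mu_*}(h)-S_\phi(h)^2/(1+K).
$$
Once $\ell(n)\ge\ell$, the weighting $\mu'$ is admissible at level $\ell(n)+1$. Hence
$$
\mathrm{Av}\,S_\phi^2\le(1+K)\big(e(\mu_*)-v_{\ell(n)+1,n}\big)\to0
$$
uniformly in $\phi$. Proposition 3.8 with $p=1/2$ then gives $\|S_\phi\|\to0$ uniformly.

For part 2, fix $\ell$, $\lambda$ and $m$. Let $u$ be the ridge predictor of $\mu_\ell$ at $h$, with the monomials outside $\mathcal D^{(m)}$ deleted. By (2), the remaining coefficients have $\ell_1$ norm at most $\sqrt{K\ell}$. The deleted ones have $\ell_1$ norm at most
$$
\zeta=\sqrt{K\,\mu_\ell\big(\mathcal D[\ell]\setminus\mathcal D^{(m)}\big)} .
$$
Thus $L_h(u)\le\Phi_{\mu_\ell}(h)+2\zeta+\zeta^2$. Since $\mu_\ell$ is nonrandom and has mass at most $\ell$, (E1) gives $\lim_m\limsup_n\mathbb E\zeta^2=0$.

Let $\mathcal E=\mathcal G\cap\{\mathcal D^{(m)}\subseteq\mathcal D[\ell_m]\}$. The coefficient norms of $u$ and $\hat g$ are bounded independently of $n$. So on $\mathcal E$, inequality (3) gives
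$$
L_h(\hat g)\le L_h(u)+4\lambda\sqrt{K\ell}+o(1).
$$
On the same event, (4) and part 1 at level $\ell_m$ give
$$
L_h(\hat g)\ge\Phi_{\mu_*}(h)+\|\hat g-g_h^*\|_h^2-o(1).
$$
Both $o(1)$ terms are deterministic. We combine the two bounds and take expectations, using $0\le\Phi\le1$:
$$
\mathbb E\min\{1,\|\hat g-g_h^*\|_h^2\}\le e(\mu_\ell)-e(\mu_*)+\mathbb E[2\zeta+\zeta^2]+4\lambda\sqrt{K\ell}+2\Pr[\mathcal E^c]+o(1).
$$
Let $n\to\infty$ and then $m\to\infty$. By (E2), the upper limit is at most $v_\ell-v(\mathcal D)+4\lambda\sqrt{K\ell}$. Now let $\lambda\to0$, and finally $\ell\to\infty$. ∎

**Lemma A.5.** *In the same setting, let $\theta_s=1/s$. There are indices $m(s)\ge s$ and reciprocals of integers $\lambda_s\le\theta_s/2$ with the following property. With $\hat g=\mathrm{Fit}(\mathcal D^{(m(s))},\lambda_s)$, the sets*
$$
F^{(s)}=\{\psi\in\mathcal M:\ |\hat{\mathbb E}[(Y-\hat g)\psi]|>\theta_s\}
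$$
*have the envelope $F[\ell]=\{\psi\in\mathcal M:\ \|S_\psi\|\ge1/\ell\}$.*

*Proof.* On $\mathcal G$ and for fixed $\lambda$,
$$
\max_{\psi\in\mathcal M}\big|\hat{\mathbb E}[(Y-\hat g)\psi]-S_\psi(h)\big|\le\|\hat g-g_h^*\|_h+o(1).
$$
Let $\mathcal E_s$ be the event that the left side is at most $1/(2s)$. By Lemma A.4(2), we can choose $\lambda_s$ and then $m(s)$ so that $\limsup_n\Pr[\mathcal E_s^c]\le1/s$.

On $\mathcal E_s$ we have $F^{(s)}\subseteq F[2s]$, which proves (E2). For $\psi\in F[\ell]$,
$$
\Pr[\psi\notin F^{(s)}]\le\Pr[\mathcal E_s^c]+\Pr\big[|S_\psi(h)|\le3/(2s)\big].
$$
By Proposition 3.8, the last term tends to $0$ as $s\to\infty$, uniformly in $n$ and $\psi$. This proves (E1). ∎

We now construct tunings and envelopes round by round. The sets $\mathcal P_0$, $V_0$ and $B_{d,r}$ are nonrandom. If $\mathcal P_{d-1}$ and $V_{r-1}$ have envelopes, then so does $\mathcal D_r$:
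$$
\mathcal D_r[\ell]=\mathcal P_{d-1}[\ell]\cup\{x_j\phi:\ j\in V_{r-1}[\ell]\cap B_{d,r},\ \phi\in\mathcal P_{d-1}[\ell]\}. \tag{5}
$$
Let $S^r_\psi$ be the scores of its reference predictor. Apply Lemma A.5, and let the new $s$-th tuning be $\pi_{m(s)}$ extended by $(\theta_s,\lambda_s)$. The earlier envelopes remain valid. The set $V_r$ is the projection on the first coordinate of
$$
(V_{r-1}\times\mathcal P_{d-1}\times F)\cap\{(j,\phi,\psi):\ \psi=x_j\phi\}.
$$
It therefore has the envelope
$$
V_r[\ell]=\{j\in V_{r-1}[\ell]:\ \|S^r_{x_j\phi}\|\ge1/\ell\text{ for some }\phi\in\mathcal P_{d-1}[\ell]\}. \tag{6}
$$
At the end of the pass, $\mathcal P_d[\ell]=\bigcup_r\mathcal D_r[\ell]$. After finitely many steps, all dictionaries and pools have envelopes and values along one subsequence.

**Lemma A.6.** *For every $d$, $\ v(\mathcal P_d)\le v(\mathcal P_{d-1})-c\,v(\mathcal P_{d-1})_+^2$.*

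*Proof.* Fix $\ell$, and let $\mu_\ell$ and $v_\ell$ refer to $\mathcal P_{d-1}$. Proposition 3.7 applied to $\mu_\ell$ gives an index $i=i(n)$ and predictors $g_h^+$. These are supported on $\mathcal P_{d-1}[\ell]\cup x_i\mathcal P_{d-1}[\ell]$ and have coefficient norm at most $2\sqrt{K\ell}$. For each round $r$ of pass $d$, put
$$
b_r=\max_{\phi\in\mathcal P_{d-1}[\ell]}\|S^r_{x_i\phi}\|\in[0,1].
$$
Restrict to a subsequence along which all the $b_r$ converge. This changes no value.

At least one of the limits is zero. Otherwise there is $\ell'\ge\ell$ such that $b_r\ge1/\ell'$ for all $r$ and all large $n$. By (6), $i\in V_{R-1}[\ell']$. Since $B_{d,R}=[n]$, (5) gives $x_i\mathcal P_{d-1}[\ell]\subseteq\mathcal D_R[\ell']$. Then $b_R\to0$ by Lemma A.4(1), a contradiction.

Choose $r$ with $b_r\to0$. Since $\mathcal P_{d-1}[\ell]\subseteq\mathcal D_r[\ell]$, Lemma A.4(1) shows that the round-$r$ scores tend to zero uniformly on the whole support of $g_h^+$. Apply (4) for $\mathcal D_r$ with $u_\beta=g_h^+$, and average over $h$:
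$$
v(\mathcal D_r)\le\liminf_n\mathrm{Av}\big[L_h(g_h^+)-\mathrm{opt}_J(h)\big]\le v_\ell-c\,(v_\ell)_+^2 .
$$
The envelope of $\mathcal P_d$ contains that of $\mathcal D_r$, so $v(\mathcal P_d)\le v(\mathcal D_r)$. Let $\ell\to\infty$. ∎

**Proof of the claim.** If $v(\mathcal P_D)>0$, then all earlier values are positive, and Lemma A.6 gives $1/v(\mathcal P_d)\ge1/v(\mathcal P_{d-1})+c$. In every case, therefore,
$$
v(\mathcal P_D)\le1/(cD)\le\varepsilon/2.
$$
Let $\mu_*$ and $g_h^*$ refer to $\mathcal P_D$, and let $\tilde g$ be the final fit before clipping. Clipping is $1$-Lipschitz and does not increase the risk. The output $\hat g$ thus satisfies
$$
L_h(\hat g)\le\Phi_{\mu_*}(h)+4\min\{1,\|\tilde g-g_h^*\|_h\}.
$$
By Lemma A.4(2), we can choose $\lambda_{\rm fin}$ and then $m$ so that the last term has expectation at most $\varepsilon/6$ for all large $n$. Since $e(\mu_*)\to v(\mathcal P_D)$, the claim follows, and with it Theorem 3.1. ∎

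### A.4 Proof of Corollary 3.2

Let $f=\mathbb E[Y\mid X]$, and let $J$ be a set of size $k$ containing its variables. Then $L_h(\hat g)-\mathrm{opt}_J(h)=\|\hat g-f\|_h^2\ge0$. Apply Theorem 3.1 with accuracy $\varepsilon^2\delta$. By Markov's inequality, $\|\hat g-f\|_h\le\varepsilon$ with probability at least $1-\delta$. The excess classification error of $\mathrm{sign}\,\hat g$ is at most $\mathbb E_h|\hat g-f|\le\varepsilon$. For $n<n_0$, exhaustive search uses a constant number of examples and constant time. ∎

### A.5 Proof of Theorem 3.5

Absorbing the field outside $J$ into $P_0$ preserves Definition 3.4. Write $\Sigma_h=\mathrm{Cov}_h(X)$. For any real response $Y'$, the vector $\beta'=(\Sigma_h+I)^{-1}\mathrm{Cov}_h(X,Y')$ satisfies $s^2+\|\beta'\|_2^2\le s\|Y'\|_h$, where $s^2=\beta'^\top\Sigma_h\beta'$. Hence
$$
\|\beta'\|_2\le\tfrac12\|Y'\|_h. \tag{7}
$$

*Analyticity.* Let $(\tilde X,\tilde Y)$ be an independent copy of $(X,Y)$ under $P_0$. Put
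$$
U=(X-\tilde X)/\sqrt2,\qquad V=(Y-\tilde Y)/\sqrt2,\qquad W=w_h(X)w_h(\tilde X).
$$
Then $\beta(h)$ solves
$$
\big(\mathbb E_0[WUU^\top]+\mathbb E_0[W]\,I\big)\beta=\mathbb E_0[WUV].
$$
Let one coordinate of $h$ range over the strip, with the others real. Then $|\arg W|<1$, so $\mathrm{Re}\,W\ge|W|/2$. The system is therefore invertible, and its solution is holomorphic.

Multiply the system by $\bar\beta^\top$, take real parts, and divide by $\mathbb E_0|W|$. With $s^2=\bar\beta^\top\Sigma_{\mathrm{Re}\,h}\beta$, Cauchy–Schwarz gives $\frac12(s^2+\|\beta\|_2^2)\le s$. Thus $\|\beta\|_2\le1$, and Lemma A.1 applies to each $\beta_i$.

*A field at which $\beta_i$ is large.* Fix $i\in J$ and a point $z$ given by condition 2 of Definition 3.4. Let $e^T=2\sqrt k\,\gamma^{-5/2}$. Set $h_i^*=0$, and $h_j^*=Tz_j$ for $j\in J\setminus\{i\}$. Condition 1 gives $P_{h^*}(X_j\ne z_j)\le e^{-2T}/\gamma$ for these $j$. We can therefore write
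$$
f(X_J)=a+a'X_i+\xi,\qquad|a'|\ge\gamma,\qquad\|\xi\|_{h^*}\le2e^{-T}\sqrt{k/\gamma}=\gamma^2,
$$
where $a+a'X_i$ is the restriction of $f$ to $X_{J\setminus\{i\}}=z_{J\setminus\{i\}}$.

Since $h_i^*=0$, the conditional law of $X_i$ given the other variables is unchanged. Consequently
$$
\frac1{[(\Sigma_{h^*}+I)^{-1}]_{ii}}=\min_{v:\,v_i=1}v^\top(\Sigma_{h^*}+I)v\ \ge\ 1+\mathbb E_{h^*}\mathrm{Var}(X_i\mid X_{-i})\ \ge\ 1+2\gamma .
$$
The $i$-th ridge coefficient of the response $X_i$ equals $1-[(\Sigma_{h^*}+I)^{-1}]_{ii}$, which is at least $2\gamma/(1+2\gamma)\ge\gamma$. By linearity and (7), $|\beta_i(h^*)|\ge\gamma^2/2$.

Apply Lemma A.1 with $p=\delta/(2k)$, and take a union bound over $i\in J$. For a sufficiently large absolute constant $C$ we have $(\gamma^2/2)^\Lambda\ge\tau$. This proves the first assertion.

*Estimation.* With $O(n^2\tau^{-2}\log(2n/\delta))$ examples, the empirical covariances $\hat\Sigma$ of $X$ and $\hat b$ of $(X,Y)$ are entrywise within $\tau/(8n)$ of their true values, with probability at least $1-\delta/2$. Put $\hat\beta=(\hat\Sigma+I)^{-1}\hat b$. Since $\hat\Sigma\succeq0$, and $\|\beta\|_2\le1/2$ by (7),
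$$
\|\hat\beta-\beta\|_2\le\|\hat b-\mathrm{Cov}_h(X,Y)\|_2+\|\hat\Sigma-\Sigma_h\|_{\rm op}\|\beta\|_2\le\tau/4 .
$$
The list $\{j:\ |\hat\beta_j|\ge\tau/2\}$ therefore contains $J$. It has at most $4/\tau^2$ elements, because $\|\hat\beta\|_2\le1$. ∎
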